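# Trading Sampling Bases for Regret in Online Geometric Optimization with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bandit algorithm of McMahan and Blum [1] learns from the decisions in one sampling basis and discards all other feedback. Its regret can be brought down to order $T^{2/3}$, while algorithms that learn from every decision reach $\sqrt T$. We study the rates in between. An algorithm may play anywhere in a compact set $S\subseteq\mathbb R^n$, with linear costs bounded by 1, but it sees its cost only at the points of $k$ sampling bases. It selects these online, and each has at most $n+1$ points. We give an algorithm with regret $\mathrm{poly}(n,k,\ln T)\,T^{(k+n+1)/(2k+n+1)}$ against an adaptive adversary. Conversely, for fixed $n\ge3$ and $r\ge1$ and each large $T$, we construct a polytope on which $r(n-2)$ bases leave regret $\Omega(T^{(r+1)/(2r+1)}/\sqrt{\ln T})$, even against an oblivious adversary. Thus, in the worst case over $S$, getting below the $r$-th of the exponents $2/3,\,3/5,\,4/7,\dots$ takes $rn$ bases, up to a factor $1+O(1/n)$. The number of distinct decisions that must be observed is $\Theta(rn^2)$. We make no claim about running time.

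## 1 Introduction

McMahan and Blum [1] study a bandit version of the online optimization problem of Kalai and Vempala [2]. In each of $T$ rounds an algorithm picks a decision from a set $S\subseteq\mathbb R^n$, an adaptive adversary picks a linear cost function, and the algorithm learns only what its own decision cost. Their algorithm, BGA, makes very sparing use of this feedback. It fixes a barycentric spanner of $S$, as introduced by Awerbuch and Kleinberg [3], and occasionally plays a member of this basis. The costs of all other decisions are ignored. In a routing problem, BGA can therefore send traffic along any path although only $n$ paths are equipped to measure delay.

The regret bound in [1] is $O(T^{3/4}\sqrt{\ln T})$, and Dani and Hayes [4] sharpened it to $O(T^{2/3})$. Bubeck, Cohen and Li [5] prove that $T^{2/3}$ is unavoidable in general when feedback comes only from an exploration distribution fixed in advance. They also show that some curved sets allow $\sqrt T$ under that restriction. McMahan and Blum suggested that using more of the feedback might help, and they were right. Regret of order $\sqrt T$ is now known for general sets [6], against adaptive adversaries [7, 8, 9], and by perturbed-leader methods [10]. These algorithms set no limit on the number of decisions whose costs they use.

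In this paper we ask how much of that additional feedback is needed. We let the algorithm adopt new sampling bases during play, $k$ in all, at times and places of its choosing. Lower bounds for a fixed exploration distribution say nothing about such an algorithm, even for $k=2$. We prove three results.

- For every compact $S$, $k$ bases suffice for regret $T^{(k+n+1)/(2k+n+1)}$, up to a factor polynomial in $n$, $k$ and $\ln T$ (Theorem 1). So every exponent above $1/2$ can be reached while observing a number of decisions that does not depend on $T$.
- For fixed $n\ge3$ and $r\ge1$, no exponent below $(r+1)/(2r+1)$ can be guaranteed with $r(n-2)$ bases, or with fewer than $r\binom{n-1}{2}$ observed decisions (Theorem 2). The hard polytope depends on $T$. By the first result, $r(n+1)+1$ bases do get below this exponent.
- On one fixed set in $\mathbb R^3$, regret $\sqrt T(\ln T)^{O(1)}$ requires $\Omega(\ln T/\ln\ln T)$ bases, and this order is sufficient (Appendix A).

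In particular, $n-2$ adaptively chosen bases give no better worst-case exponent than the single basis of BGA. After that, the exponent approaches $1/2$ only at rate $\Theta(n/k)$. In stochastic multi-armed bandits, by comparison, it approaches $1/2$ exponentially fast in the number of batches [11].

The idea of the algorithm is to maintain, for every decision $\mathbf x$, a *credit* $\psi(\mathbf x)$. This is an initial allowance plus a cautious estimate of how far our recommendations are ahead of $\mathbf x$. The cost of a decision with large credit need not be known accurately, so we take a spanner of the rescaled points $\mathbf x/\psi(\mathbf x)$. A basis is replaced only when the credit of one of its members has grown by a large factor. We show that credits never fall by much, and that each replacement therefore shrinks a determinant by nearly that factor.

The lower bound forces such replacements one coordinate at a time. Each of $n-2$ faces of a box is bent at $r$ successively finer scales. At each scale the adversary selects a random piece and magnifies the costs, so that everything observed earlier becomes expensive. It then poses a small learning problem in the remaining coordinates.

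We borrow several ideas. The determinant exchange argument comes from [3]. Hazan and Li [12] and Bubeck, Lee and Eldan [13] confine play to a region of promising decisions and restart once the algorithm is ahead of all of them; [12] also plays from a succession of finite grids. Enlarging one's range of play with past winnings goes back at least to [14]. Shamir [15] uses cylinders and flat faces in bandit lower bounds.

## 2 Problem Formalization

Superscripts index rounds, $\dagger$ denotes transpose, and the horizon $T\ge2$ is known. The set $S\subseteq\mathbb R^n$ is compact. On round $t$ the adversary chooses $\mathbf c^t$ and, simultaneously, the algorithm chooses $\mathbf x^t\in S$. Cost vectors must be *legal*, meaning $|\mathbf c^t\cdot\mathbf x|\le1$ for all $\mathbf x\in S$. An adaptive adversary may use $\mathbf x^1,\dots,\mathbf x^{t-1}$, while an oblivious one fixes its sequence beforehand. As in [1], regret is measured against the best decision for the costs actually played:

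$$\mathrm{regret}=\sum_{t=1}^T\mathbf c^t\cdot\mathbf x^t-\min_{\mathbf x\in S}\sum_{t=1}^T\mathbf c^t\cdot\mathbf x .$$

The algorithm keeps a set of *probes*, which are points of $S$. It may add probes before round 1 and at the end of any round. It sees $\mathbf c^t\cdot\mathbf x^t$ if $\mathbf x^t$ is a probe, and otherwise sees nothing. Its choice of $\mathbf x^t$ is unrestricted.

An *$m$-probe algorithm* never has more than $m$ probes. A *$k$-basis algorithm* adds its probes in at most $k$ groups of at most $n+1$ points, the first of them before round 1. We allow $n+1$ points because our bases are affine. Thus BGA is a 1-basis algorithm, and every $k$-basis algorithm is a $k(n+1)$-probe algorithm.

## 3 Algorithm

We call our algorithm WBGA, for *Weighted* BGA. Let $K$ be the convex hull of $S$, and let $d-1\le n$ be its affine dimension. We may assume $d\ge2$. In Sections 3 and 4 we use coordinates in which $K$ spans $\mathbb R^d$ and its points have last coordinate 1. Every affine function on $K$, including each cost function, then extends uniquely to a linear function on $\mathbb R^d$.

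For a linear function $\psi$ that is positive on $K$, let

$$D(\psi)=\max_{\mathbf b_1,\dots,\mathbf b_d\in S}\left|\det\left(\frac{\mathbf b_1}{\psi(\mathbf b_1)},\dots,\frac{\mathbf b_d}{\psi(\mathbf b_d)}\right)\right| .$$

We call a maximizer a *$\psi$-spanner*. Given one, put $a_i=\psi(\mathbf b_i)$ and define coordinates $\mathbf w(\mathbf x)$ by $\mathbf x=\sum_i w_i(\mathbf x)\,\mathbf b_i/a_i$. Cramer's rule gives

$$|w_i(\mathbf x)|\le\psi(\mathbf x)\tag{1}$$

on $S$, and by linearity on $K$. With $\ell^t_i=\mathbf c^t\cdot\mathbf b_i/a_i$ we have $\mathbf c^t\cdot\mathbf x=\boldsymbol\ell^t\cdot\mathbf w(\mathbf x)$.

The parameters are listed in Table 1. If $\sigma\ge T$, then any fixed decision has regret at most $2\sigma$, which meets our bound. So we assume $\sigma<T$. This implies $A\Lambda\le T$.

**Table 1.** Parameters of WBGA

| Parameter | Role |
|---|---|
| $A=2d\,T^{d/(2k+d)}$ | growth in credit that triggers a new basis |
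| $L=k+\lceil\log_2T\rceil$ | limit on the number of runs |
| $\epsilon=1/(10L)$ | discount applied in each run |
| $\Lambda=\ln(5dLT)$ | confidence level |
| $\nu=\epsilon^2/(16d)$ | scale of the estimation error |
| $\sigma=\sqrt{AT\Lambda}/\nu$ | initial credit |

Play is divided into *runs*. Suppose a run begins after round $t_0$ with credit function $\psi$. It sets

$$\mu=\min_K\psi,\qquad Q=\{\mathbf x\in K:\psi(\mathbf x)\le\mu/\epsilon\},\qquad W=2\mu/\epsilon .$$

It then starts a fresh full-information subroutine GEX, which recommends points $\tilde{\mathbf x}^t\in Q$. We take GEX to be projected gradient descent [16] on the convex set $\mathbf w(Q)$, with step size $W/\nu$ and any starting point. GEX receives estimates $\hat{\boldsymbol\ell}^t$ of $\boldsymbol\ell^t$. The credit after round $t>t_0$ is

$$\psi^t(\mathbf x)=(1-\epsilon)\psi(\mathbf x)+\sum_{u=t_0+1}^{t}\hat{\boldsymbol\ell}^u\cdot\big(\mathbf w(\mathbf x)-\mathbf w(\tilde{\mathbf x}^u)\big),\tag{2}$$

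and we write $\psi^{t_0}=\psi$.

```
ψ = the function equal to σ on K
Take a ψ-spanner b_1,...,b_d as the basis, and set a_i = ψ(b_i)
while playing do                               (one pass is one run)
  Compute μ and Q from ψ, and start GEX on Q
  repeat on successive rounds t
    Get the recommendation x̃^t from GEX
    Select index i with probability γ_i = σ/(A a_i), or else no index
    if an index i was selected then
      Play b_i, observe its cost z, and set ℓ̂^t = (A/σ) z e_i
    else
      Play a random point of S with mean x̃^t, and set ℓ̂^t = 0
    end if
    Give ℓ̂^t to GEX, and compute ψ^t by Equation (2)
  until (i) min_K ψ^t ≥ 2μ, or (ii) ψ^t(b_i) ≥ A a_i for some i
  ψ = ψ^t
  if (ii) holds then
    Take a ψ-spanner as the new basis, and set a_i = ψ(b_i)
  end if
end while
```

**Algorithm 1:** WBGA

We add a safeguard. WBGA *gives up*, and plays one fixed decision from then on, in any of three cases:

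- the inequality $\psi^t\ge(1-5\epsilon)\psi$ fails somewhere on $K$;
- it is about to start run $L+1$;
- it is about to take basis $k+1$.

So WBGA is always a $k$-basis algorithm. We will see that it is unlikely to give up.

## 4 Analysis

### 4.1 Preliminaries

Throughout, $\psi$, $\mu$, $Q$ and $W$ refer to the current run. Since $(1-5\epsilon)^L\ge1/2$, the safeguard ensures that $\psi$ is at least half the starting credit of every earlier run. Together with (1), this gives

$$a_i\ge\sigma/2,\qquad |w_i(\mathbf x)|\le2\psi(\mathbf x)\ \text{ on }K,\qquad |w_i(\mathbf x)|\le W\ \text{ on }Q.\tag{3}$$

Hence $\sum_i\gamma_i\le2d/A\le1$, and the sampling step is well defined.

Condition on the past and on $\mathbf c^t$. The vector $\hat{\boldsymbol\ell}^t$ has mean $\boldsymbol\ell^t$ and at most one nonzero entry, and

$$|\ell_i^t|\le\frac2\sigma,\qquad|\hat\ell^t_i|\le\frac A\sigma,\qquad E\big[(\hat\ell_i^t)^2\big]\le\frac{2A}{\sigma^2}.\tag{4}$$

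As $A/\sigma\le\nu$, each term of the sum in (2) is at most $\nu(2\psi(\mathbf x)+W)\le4\nu\psi(\mathbf x)/\epsilon\le\epsilon\psi(\mathbf x)$. Therefore, on $K$,

$$\psi^t\le\psi^{t-1}+\epsilon\psi .\tag{5}$$

We use two published inequalities.

*Freedman's inequality* [17]. Suppose a martingale starts at 0, has increments at most $b$ in absolute value, and has conditional variances summing to at most $V$. With probability at least $1-2e^{-\Lambda}$, its absolute value never exceeds $\sqrt{2V\Lambda}+2b\Lambda/3$.

*Zinkevich's bound* [16]. Run projected gradient descent with step size $h$ on a compact convex set of diameter $\Delta$. On every prefix of every sequence $\hat{\boldsymbol\ell}^u$, its regret is at most $\Delta^2/(2h)+(h/2)\sum_u\|\hat{\boldsymbol\ell}^u\|_2^2$.

Define the true lead of GEX over $\mathbf x$ in the current run by

$$\mathrm{lead}^t(\mathbf x)=\sum_{u=t_0+1}^t\mathbf c^u\cdot(\mathbf x-\tilde{\mathbf x}^u).$$

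We first show that credit tracks this lead. We then show that credit hardly falls, even outside $Q$. This lets us count the bases and finally bound the regret.

### 4.2 High Probability Bounds on the Credit

**Lemma 1.** *With probability at least $1-2L(d+2)e^{-\Lambda}$, the following hold on every round $t$ of every run:*

$$\psi^t-\psi\ \le\ \mathrm{lead}^t\ \le\ \psi^t-(1-2\epsilon)\psi\quad\text{on }K,\tag{6}$$

$$\psi^t\ge(1-2\epsilon)\psi\quad\text{on }Q.\tag{7}$$

*Proof.* Condition on the history at the start of a run. We apply Freedman's inequality to $d+2$ martingales, each stopped when the run ends. In doing so we use (3), (4), $A\ge2d$ and $A\Lambda\le T$.

For each $i$, the sum $\sum_u(\hat\ell_i^u-\ell_i^u)$ has $b=2A/\sigma$ and $V=2AT/\sigma^2$. So it stays within $4\nu$ of zero.

The sum $\sum_u(\hat{\boldsymbol\ell}^u-\boldsymbol\ell^u)\cdot\mathbf w(\tilde{\mathbf x}^u)$ has $b=2WA/\sigma$ and $V=2dW^2AT/\sigma^2$. So it stays within $4dW\nu$ of zero.

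The centered count of rounds on which an index is selected has $b=1$ and $V=2dT/A$. So there are at most $5dT/A$ such rounds, and $\sum_u\|\hat{\boldsymbol\ell}^u\|_2^2\le5d\nu^2$.

When these bounds hold, the sum in (2) differs from $\mathrm{lead}^t(\mathbf x)$ by at most

$$8d\nu\,\psi(\mathbf x)+4dW\nu\ \le\ 16d\nu\,\psi(\mathbf x)/\epsilon\ =\ \epsilon\psi(\mathbf x).$$

This is (6). The set $\mathbf w(Q)$ has diameter at most $2W\sqrt d$, so the regret of GEX on the estimates is at most $5dW\nu\le\epsilon\mu$. On $Q$ the sum in (2) is thus at least $-\epsilon\mu\ge-\epsilon\psi(\mathbf x)$, which gives (7). A union bound over at most $L$ runs finishes the proof. □

Call the event of Lemma 1 the *good event*. On it, adding the left side of (6) over runs yields

$$\psi^t(\mathbf x)\ \le\ \sigma+\sum_{u=1}^t\mathbf c^u\cdot(\mathbf x-\tilde{\mathbf x}^u)\ \le\ 3T\qquad(\mathbf x\in K).\tag{8}$$

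**Lemma 2.** *On the good event, $\psi^t\ge(1-5\epsilon)\psi$ on all of $K$, on every round of every run.*

*Proof.* We use induction on $t$ within a run. The case $t=t_0$ is trivial, and points of $Q$ are covered by (7).

There is a point $\mathbf x_0\in K$ with $\psi^{t-1}(\mathbf x_0)<2\mu$, because either $t-1=t_0$ or test (i) failed on round $t-1$. By induction, $\psi(\mathbf x_0)\le4\mu<\mu/\epsilon$. By (5), $\psi^t(\mathbf x_0)<3\mu$.

Let $\mathbf x\in K\setminus Q$, and put $H=\psi^t-(1-5\epsilon)\psi$. Strictly between $\mathbf x_0$ and $\mathbf x$ lies a point $\mathbf y$ with $\psi(\mathbf y)=\mu/\epsilon$. By (7),

$$H(\mathbf y)\ge3\epsilon\psi(\mathbf y)=3\mu>H(\mathbf x_0).$$

Since $H$ is linear, it keeps increasing along the segment. Hence $H(\mathbf x)>0$. □

### 4.3 Counting the Bases

**Lemma 3.** *Let $\psi$ and $\psi'$ be linear and positive on $K$, with $\psi'\ge\theta\psi$ on $K$ for some $\theta\in(0,1]$. If $\psi'(\mathbf b)\ge A\psi(\mathbf b)$ for some $\mathbf b\in S$, then $D(\psi)\ge(A/d)\,\theta^{d}D(\psi')$.*

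*Proof.* Let $\mathbf b'_1,\dots,\mathbf b'_d$ be a $\psi'$-spanner, and write

$$\frac{\mathbf b}{\psi(\mathbf b)}=\sum_i u_i\frac{\mathbf b'_i}{\psi'(\mathbf b'_i)} .$$

Applying $\psi'$ to both sides gives $\sum_iu_i\ge A$, so some $u_i\ge A/d$. Replacing column $i$ by $\mathbf b/\psi(\mathbf b)$ produces a determinant of absolute value $u_iD(\psi')$. Now change the denominators of the other columns from $\psi'$ to $\psi$. Each change multiplies the determinant by at least $\theta$, and the final absolute value is at most $D(\psi)$. □

**Lemma 4.** *On the good event, WBGA does not give up.*

*Proof.* Lemma 2 excludes the first reason for giving up.

Suppose test (ii) holds at the end of $k$ runs. Let $\psi_1,\dots,\psi_k$ be the credits at those times, and let $\psi_0$ be the initial credit. By Lemma 2, $\psi_j\ge\theta_j\psi_{j-1}$ for numbers $\theta_j\le1$ with $\prod_j\theta_j\ge(1-5\epsilon)^L\ge1/2$. Test (ii) supplies the point $\mathbf b$ required by Lemma 3. Using (8),

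$$(A/d)^k\,2^{-d}\ \le\ \frac{D(\psi_0)}{D(\psi_k)}\ \le\ \Big(\frac{3T}\sigma\Big)^d .$$

But $6T/\sigma\le\sqrt{T/A}\le T^{k/(2k+d)}$, while $(A/d)^k=2^kT^{kd/(2k+d)}$. This is a contradiction. So test (ii) holds at most $k-1$ times, and $k$ bases suffice.

If $h$ runs have ended by test (i), the minimum credit is at least $2^h\sigma/2$. By (8), $h\le\log_2(6T/\sigma)\le\log_2T$. Hence at most $k-1+\log_2T<L$ runs are completed. □

### 4.4 A Bound on the Regret of WBGA

**Theorem 1.** *For every compact $S\subseteq\mathbb R^n$ and every $k\ge1$, WBGA is a $k$-basis algorithm. Against any adaptive adversary its regret is*

$$O\Big(n^{5/2}\,(k+\ln T)^3\sqrt{\ln(nkT)}\;\;T^{\frac{k+n+1}{2k+n+1}}\Big),$$

*both with probability at least $1-1/T$ and in expectation. The implied constant is absolute.*

*Proof.* Work on the good event. The final credit is positive on $K$, so (8) gives

$$\sum_t\mathbf c^t\cdot\tilde{\mathbf x}^t-\min_{\mathbf x\in S}\sum_t\mathbf c^t\cdot\mathbf x\le\sigma .$$

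The conditional mean of the cost actually paid on round $t$ is

$$\mathbf c^t\cdot\tilde{\mathbf x}^t+\sum_i\gamma_i\,\mathbf c^t\cdot(\mathbf b_i-\tilde{\mathbf x}^t).$$

Over a run whose last round is $t$, the second term adds up to $\sum_i\gamma_i\,\mathrm{lead}^t(\mathbf b_i)$. By (5) and (6), $\mathrm{lead}^t(\mathbf b_i)\le\psi^{t-1}(\mathbf b_i)$. This is less than $Aa_i$, since either test (ii) failed on round $t-1$ or the basis had just been chosen. Each run therefore contributes at most $\sum_i\gamma_iAa_i=d\sigma$.

By the Azuma–Hoeffding inequality, the costs paid exceed their conditional means by at most $\sqrt{2T\Lambda}\le\sigma$ in total, except with probability $e^{-\Lambda}$. So the regret is at most $(Ld+2)\sigma$, except with probability at most $5dLe^{-\Lambda}=1/T$. The exceptional event adds at most 2 to the expectation. Finally,

$$\sigma=1600\,dL^2\sqrt{2d\Lambda}\;T^{(k+d)/(2k+d)},$$

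which increases with $d$, and $d\le n+1$. □

## 5 Lower Bounds

### 5.1 Phased Adversaries

We return to the original coordinates and consider sets $S\subseteq[-1,1]^n$. Our adversaries are randomized but oblivious. They play $J$ *phases* of $\tau=\lfloor T/J\rfloor$ rounds, followed by zero costs.

Phase $j$ has a random affine *penalty* $g_j$. It is nonnegative on $S$, and its linear part is at most $1/3$ in absolute value on $S$. The phase also has a set of *free* coordinates, and we write $\mathbf y$ for the free part of a decision $\mathbf x$. The cost of $\mathbf x$ on round $t$ of the phase is

$$g_j(\mathbf x)-g_j(\mathbf 0)+(\boldsymbol\eta_j+\boldsymbol\xi^t)\cdot\mathbf y,\qquad \boldsymbol\xi^t\sim N(\mathbf 0,s^2I),\quad s=\frac1{9n\sqrt{\ln T}} .\tag{9}$$

The *signal* $\boldsymbol\eta_j$ is fixed within the phase. The noise vectors $\boldsymbol\xi^t$ are drawn independently of each other, of the penalties and of the signals. The constant $g_j(\mathbf 0)$ has no effect on regret. Given a threshold $\lambda$, we call $\mathbf x$ *cheap* in phase $j$ if $g_j(\mathbf x)<\lambda$.

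These costs are occasionally illegal. We extend the algorithm to illegal sequences in any way that respects its budget of probes or bases, and then remove those sequences as follows.

**Lemma 5.** *Suppose $T\ge3$ and $T^{3/4}\ge4\sqrt n$. Suppose each signal coordinate is either a constant in $[-s,s]$ or a centered Gaussian of variance at most $s^2$. If the expected regret against (9) is at least $R>1$, then it is at least $R-1$ on some fixed legal sequence. The same holds if the adversary switches to zero costs after a fixed phase.*

*Proof.* The sequence is legal if every signal and noise coordinate is at most $1/(3n)=3s\sqrt{\ln T}$ in absolute value. There are at most $2nT$ coordinates, so this fails with probability at most $4nT^{-7/2}$.

The $L_2$ norm of $\max_{\mathbf x\in S}|\mathbf c^t\cdot\mathbf x|$ is at most $1/3+2ns\le1$, so that of the regret is at most $2T$. By Cauchy–Schwarz, illegal sequences contribute at most $4\sqrt n\,T^{-3/4}\le1$ to the expectation. Now average over the legal ones. □

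### 5.2 A Polytope Bent at Many Scales

Fix $n\ge3$ and $r\ge1$, and let $J=r(n-2)$ and $M=6(n+1)J^2$. Two more parameters, $f\in(0,1)$ and $A\ge2$, will be chosen later. We identify phase $j=(i-1)r+h$ with the pair $(i,h)$, where $1\le i\le n-2$ and $1\le h\le r$.

Let $\phi_j$ be the piecewise linear interpolation of $z^2$ on $[0,1]$ at the multiples of $M^{-j}$. It is convex, and $z^2\le\phi_j(z)\le1$. Put

$$F_i(z)=\frac f2\sum_{h=1}^rA^{1-h}\phi_{(i,h)}(z)\in[0,f]\quad(i\le n-2),\qquad F_{n-1}=0 .$$

Our decision set is the polytope

$$S=\{(z,x_1,\dots,x_{n-1}):\ 0\le z\le1,\ \ F_i(z)-1\le x_i\le1\text{ for all }i\}.$$

The adversary draws nested intervals $[0,1]=I_0\supset I_1\supset\dots\supset I_J$. Each $I_j$ is chosen uniformly among the $M$ equal parts of $I_{j-1}$. Let $v_j$ be the affine function that agrees with $\phi_j$ on $I_j$. Its slope lies in $[0,2]$, and $v_j\le\phi_j$ by convexity. In phase $j=(i,h)$ the free coordinates are $x_{i+1},\dots,x_{n-1}$, and the penalty is

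$$g_j(\mathbf x)=\frac{A^{h-r}}9\Big(x_i+1-\frac f2\sum_{h'\le h}A^{1-h'}v_{(i,h')}(z)\Big).$$

Its linear part is at most $(1+2f)/9\le1/3$ in absolute value on $S$. We use the threshold

$$\lambda=\frac f{18}\,M^{-2J}A^{1-r}.$$

**Lemma 6.** *The penalties are nonnegative on $S$, and the following hold for every phase $j$.*

*(a) Given $I_1,\dots,I_{j-1}$, any fixed $\mathbf x\in S$ is cheap in phase $j$ with probability at most $3/M$.*

*(b) For every outcome of the intervals, and any prescribed values in $[f-1,1]$ for the free coordinates of phase $j$, some $\mathbf x^*\in S$ has these values and satisfies $g_{j'}(\mathbf x^*)\le A^{-r}$ for all $j'\le j$.*

*Proof.* Let $j=(i,h)$. Substituting $x_i+1\ge F_i(z)$ and dropping nonnegative terms gives

$$g_j(\mathbf x)\ge\frac f{18}A^{1-r}\big(\phi_j(z)-v_j(z)\big)\ge0 .$$

If $I_j=[a,b]$, then $\phi_j(z)-v_j(z)\ge z^2-v_j(z)=(z-a)(z-b)$. So $\mathbf x$ can be cheap only if $z$ is at distance less than $M^{-j}$ from $I_j$. At most three choices of $I_j$ have this property, which proves (a).

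For (b), take $z^*\in I_j$ and $x^*_{i'}=F_{i'}(z^*)-1$ for all $i'\le i$. The prescribed free values are feasible because each of $F_1,\dots,F_{n-1}$ is at most $f$. Let $j'=(i',h')\le j$. Since $z^*$ lies in all of $I_1,\dots,I_j$, the terms up to level $h'$ cancel, and

$$g_{j'}(\mathbf x^*)=\frac{A^{h'-r}}9\cdot\frac f2\sum_{h''>h'}A^{1-h''}\phi_{(i',h'')}(z^*)\le A^{-r}.\qquad\square$$

Call a phase *deficient* if, at its end, the number of probes that are cheap in it is less than the number of its free coordinates.

**Lemma 7.** *Suppose an algorithm uses at most $r(n-2)$ bases, or fewer than $r\binom{n-1}2$ probes, and the signals are independent of the intervals. Then some fixed phase is deficient with probability at least $1/(2J)$.*

*Proof.* In both cases there are at most $(n+1)J$ probes. Those present when phase $j$ begins are independent of $I_j$, given $I_1,\dots,I_{j-1}$. By Lemma 6(a), the probability that some phase begins with a cheap probe is at most $J\cdot(n+1)J\cdot3/M=1/2$. Suppose this does not happen.

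With at most $J$ bases, the first of which precedes round 1, some phase adds no probe and is deficient. In the other case, the numbers of free coordinates sum over the phases to

$$r\sum_{i=1}^{n-2}(n-1-i)=r\binom{n-1}2 .$$

So some phase adds fewer probes than it has free coordinates, and it is deficient. Averaging over the $J$ phases gives the claim. □

### 5.3 A Bound on the Regret of Every Algorithm

**Theorem 2.** *Fix $n\ge3$ and $r\ge1$. There is $c=c(n,r)>0$ such that, for every sufficiently large $T$, some polytope $S\subseteq\mathbb R^n$, depending on $T$, has the following property. Every algorithm that uses at most $r(n-2)$ bases, or fewer than $r\binom{n-1}2$ probes, has expected regret at least*

$$c\;T^{\frac{r+1}{2r+1}}\big/\sqrt{\ln T}$$

*on some fixed legal cost sequence.*

*Proof.* Let $G$ be a standard normal variable. Define the following positive constants, which depend only on $n$ and $r$:

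$$p=\frac1{8J},\qquad\kappa=p\,E\Big[\Big(\frac{|G|}{\sqrt2}-\frac np\Big)_+\Big]\le p,\qquad f=\frac\kappa{4n}.$$

Draw the signals independently, with $\boldsymbol\eta_j\sim N(\mathbf 0,\delta_j^2I)$, where

$$\delta_J=(\lambda s^2/\tau)^{1/3},\qquad\delta_{j-1}=f\delta_j/4 .$$

The signals grow quickly so that gains from earlier phases cannot pay for a deficient one.

By Lemma 7, some phase $j$ is deficient with probability at least $4p$. Let the adversary play zero costs after this phase, which changes nothing up to its end. Write $\boldsymbol\eta=\boldsymbol\eta_j$ and $\delta=\delta_j$. Let $N$ count the rounds of phase $j$ on which $\mathbf x^t$ is not cheap.

Compare the algorithm with the point $\mathbf x^*$ of Lemma 6(b) whose free part is $-(1-f)\,\mathrm{sign}(\boldsymbol\eta)$. The noise contributes zero in expectation, since $\boldsymbol\xi^t$ is independent of $\mathbf x^t$ and $\mathbf x^*$. On a round of an earlier phase $j'$, the signal contributes at least $-2\|\boldsymbol\eta_{j'}\|_1$. Also $E\|\boldsymbol\eta_{j'}\|_1\le n\delta_{j'}$ for every phase, and $2\sum_{j'<j}\delta_{j'}\le f\delta$. Hence

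$$E[\mathrm{regret}]\ \ge\ \lambda E[N]+E\sum_{t\in\text{phase }j}\big(\boldsymbol\eta\cdot\mathbf y^t+\|\boldsymbol\eta\|_1\big)-2nf\tau\delta-TA^{-r}.\tag{10}$$

The first two terms are nonnegative. We claim that one of them is at least $\kappa\tau\delta$.

If $\Pr[N>s^2/\delta^2]\ge p$, then the first term is at least $p\lambda s^2/\delta^2\ge p\tau\delta$, because $\delta\le\delta_J$. So assume that $\Pr[N>s^2/\delta^2]<p$.

Condition on the intervals, the algorithm's coins, all costs of earlier phases, and the observations made in phase $j$. This determines the decisions and probes through the end of the phase. Once its known part is subtracted, each observation is $\boldsymbol\eta\cdot\mathbf y^t$ plus fresh Gaussian noise of variance $s^2\|\mathbf y^t\|_2^2$. Moreover, $\mathbf y^t$ is determined by the coins and the earlier observations. By Bayes' rule, $\boldsymbol\eta$ is conditionally distributed as $\bar{\boldsymbol\eta}+\mathbf Z$, where $\bar{\boldsymbol\eta}$ is its conditional mean, $\mathbf Z\sim N(\mathbf 0,\Sigma)$, and

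$$\Sigma^{-1}=\frac{I}{\delta^2}+\frac1{s^2}\sum_t\frac{\mathbf y^t(\mathbf y^t)^\dagger}{\|\mathbf y^t\|_2^2}.$$

The sum is over the observed rounds of the phase with $\mathbf y^t\ne\mathbf 0$.

Since $E\|\bar{\boldsymbol\eta}\|_1\le n\delta$, Markov's inequality gives $\Pr[\|\bar{\boldsymbol\eta}\|_1>n\delta/p]\le p$. Thus, with probability at least $2p$, the phase is deficient, $N\le s^2/\delta^2$, and $\|\bar{\boldsymbol\eta}\|_1\le n\delta/p$.

On this event, choose a unit vector $\mathbf e$ orthogonal to the free parts of all cheap probes. Then

$$\mathbf e^\dagger\Sigma^{-1}\mathbf e\le\frac1{\delta^2}+\frac N{s^2}\le\frac2{\delta^2},$$

and so $\mathbf e^\dagger\Sigma\,\mathbf e\ge\delta^2/2$ by Cauchy–Schwarz.

The vector $\mathbf Z$ is symmetric, and

$$\tfrac12\big(\|\bar{\boldsymbol\eta}+\mathbf Z\|_1+\|\bar{\boldsymbol\eta}-\mathbf Z\|_1\big)\ge\max\big(\|\bar{\boldsymbol\eta}\|_1,\|\mathbf Z\|_1\big).$$

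Also $\|\mathbf Z\|_1\ge|\mathbf e\cdot\mathbf Z|$. So on our event, the conditional mean of each summand in (10) is at least

$$E\|\bar{\boldsymbol\eta}+\mathbf Z\|_1-\|\bar{\boldsymbol\eta}\|_1\ \ge\ E\big[(|\mathbf e\cdot\mathbf Z|-n\delta/p)_+\big]\ \ge\ \kappa\delta/p .$$

The summands are always nonnegative, so the claim follows.

Since $2nf=\kappa/2$, Equation (10) now gives

$$E[\mathrm{regret}]\ \ge\ \frac\kappa2\,\tau\delta_1-TA^{-r}\ \ge\ c'\Big(\frac{A^{1-r}T^2}{\ln T}\Big)^{1/3}-TA^{-r},$$

where $c'>0$ depends only on $n$ and $r$. Choose $A$ so that $A^{2r+1}=(2/c')^3\,T\ln T$. The first term is then twice the second, and

$$E[\mathrm{regret}]\ge TA^{-r}=\Omega\big(T^{\frac{r+1}{2r+1}}/\sqrt{\ln T}\big).$$

For large $T$ we have $A\ge2$ and $\delta_J\le s$, and Lemma 5 completes the proof. □

The exponent in Theorem 1 is strictly decreasing in $k$ and equals $(r+1)/(2r+1)$ at $k=r(n+1)$. Combining the two theorems gives the following.

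**Corollary 1.** *Fix $n\ge3$ and $r\ge1$. Let $k^*$ be the least number of bases with which expected regret $O(T^\alpha)$ can be guaranteed, uniformly over compact $S\subseteq\mathbb R^n$, for some $\alpha<(r+1)/(2r+1)$. Define $m^*$ in the same way for probes. Whether the adversary is oblivious or adaptive,*

$$r(n-2)+1\le k^*\le r(n+1)+1,\qquad r\binom{n-1}2\le m^*\le r(n+1)^2+n+1 .$$

## 6 Conclusions and Open Problems

An algorithm that, like BGA, ignores the costs of its exploitation rounds can come arbitrarily close to the exponent $1/2$, provided it may change its sampling basis. In the worst case over decision sets, each step along the sequence $2/3,\,3/5,\,4/7,\dots$ takes about $n$ further bases.

Several gaps remain. Our lower bound on the exponent is a staircase in $k/n$, while our upper bound is a smooth curve. As $n$ grows, they meet at the positive integer values of $k/n$. Is the curve correct between these values? For probes, the two bounds in Corollary 1 differ by a factor that tends to 2. The constant $c(n,r)$ in Theorem 2 is extremely small, so that theorem is a statement about exponents. We do not know whether $\Omega(rn^2)$ probes are needed when $T$ is only polynomial in $n$. Finally, we have not analyzed an implementation of WBGA from an offline optimization oracle, and its dependence on $n$ is worse than that of the best unrestricted algorithms [9].

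## References

1. McMahan, H.B., Blum, A.: Online geometric optimization in the bandit setting against an adaptive adversary. In: COLT (2004)
2. Kalai, A., Vempala, S.: Efficient algorithms for online decision problems. Journal of Computer and System Sciences **71** (2005) 291–307
3. Awerbuch, B., Kleinberg, R.: Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In: STOC (2004)
4. Dani, V., Hayes, T.P.: Robbing the bandit: Less regret in online geometric optimization against an adaptive adversary. In: SODA (2006)
5. Bubeck, S., Cohen, M.B., Li, Y.: Sparsity, variance and curvature in multi-armed bandits. In: ALT (2018)
6. Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: NIPS (2007)
7. Bartlett, P., Dani, V., Hayes, T.P., Kakade, S.M., Rakhlin, A., Tewari, A.: High-probability regret bounds for bandit online linear optimization. In: COLT (2008)
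8. Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M.: Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In: NeurIPS (2020)
9. Zimmert, J., Lattimore, T.: Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In: COLT (2022)
10. Wei, C.-Y.: Follow the perturbed leader for linear bandits: $\sqrt T$ regret over general action sets. arXiv:2610.17818 (2026)
11. Gao, Z., Han, Y., Ren, Z., Zhou, Z.: Batched multi-armed bandits problem. In: NeurIPS (2019)
12. Hazan, E., Li, Y.: An optimal algorithm for bandit convex optimization. arXiv:1603.04350 (2016)
13. Bubeck, S., Lee, Y.T., Eldan, R.: Kernel-based methods for bandit convex optimization. In: STOC (2017)
14. Streeter, M., McMahan, H.B.: No-regret algorithms for unconstrained online convex optimization. In: NIPS (2012)
15. Shamir, O.: On the complexity of bandit linear optimization. In: COLT (2015)
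16. Zinkevich, M.: Online convex programming and generalized infinitesimal gradient ascent. In: ICML (2003)
17. Freedman, D.A.: On tail probabilities for martingales. Annals of Probability **3** (1975) 100–118

## A A Lower Bound on a Fixed Set

The polytope of Theorem 2 changes with $T$, and the number of bases there is held fixed. Here we give up the dependence on dimension in exchange for a fixed set and a loss that is only polynomial in $k$. Let

$$S_0=\{(z,v,y):\ z^2\le v\le z,\ |y|\le1\}\subseteq\mathbb R^3 .$$

**Theorem 3.** *There is an absolute constant $c>0$ such that, for all $k\ge1$ and $T\ge4^{2k+1}$, every $k$-basis algorithm on $S_0$ has expected regret at least*

$$\frac{c\;T^{\frac{k+1}{2k+1}}}{k^6\sqrt{\ln T}}-1$$

*on some fixed legal cost sequence.*

*Proof.* Use the adversary (9) with $J=k$ phases and the single free coordinate $y$. Let $A\ge4$. Draw $\omega_1,\dots,\omega_k$ independently and uniformly from $[0,1/2]$, and put

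$$\theta_j=\sum_{h\le j}A^{(1-h)/2}\omega_h\in[0,1],\qquad g_j=\frac{A^{j-k}}9\big(v-2\theta_jz+\theta_j^2\big),\qquad\lambda=\frac{A^{1-k}}{(96k^2)^2}.$$

On $S_0$ we have $g_j\ge A^{j-k}(z-\theta_j)^2/9$, and the linear part of $g_j$ is at most $1/3$ in absolute value. Since $|\theta_k-\theta_j|\le A^{-j/2}$, the points $(\theta_k,\theta_k^2,\pm1)$ have penalty at most $A^{-k}$ in every phase. We compare the algorithm with these points.

Given the past, $\theta_j$ is uniform on an interval of length $A^{(1-j)/2}/2$. A fixed decision is therefore cheap in phase $j$ with probability at most $12\sqrt{\lambda A^{k-1}}=1/(8k^2)$.

Let $P_0$ be the law of play when all signals are zero. There are at most $4k$ probes, so with probability at least $1/2$ no phase begins with a cheap probe. Also, some phase adds no probe. Hence a fixed phase $j$ has no cheap probe with $P_0$-probability at least $1/(2k)$. Let the costs be zero after this phase, and let $N$ count its rounds with a decision that is not cheap. Put $\delta=(\lambda s^2/\tau)^{1/3}$, which is at most $s$.

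If $P_0[N>s^2/\delta^2]\ge1/(4k)$, the expected regret under $P_0$ is at least $\tau\delta/(4k)-TA^{-k}$.

Otherwise, let $\mathcal E$ be the event that phase $j$ has no cheap probe and $N\le s^2/\delta^2$. Then $P_0[\mathcal E]\ge1/(4k)$. Let $P_\pm$ be the laws of the penalties, coins and observations when the signal of phase $j$ is changed to $\pm\delta$. Let $\rho_\pm$ be their densities with respect to $P_0$. Multiplying the Gaussian likelihood ratios gives

$$\rho_+\rho_-=\exp(-N'\delta^2/s^2),$$

where $N'$ counts the observed rounds of the phase with $y^t\ne0$. On $\mathcal E$ we have $N'\le N$, so $\rho_+\rho_-\ge1/e$. By Cauchy–Schwarz,

$$E_0\min(\rho_+,\rho_-)\ \ge\ \tfrac12\big(E_0\sqrt{\rho_+\rho_-}\big)^2\ \ge\ \frac1{32ek^2}.$$

Under $P_\pm$, the expected regret is at least $E_\pm\sum_t\delta(1\pm y^t)-TA^{-k}$, where the sum is over phase $j$. The two sums are nonnegative and add to $2\tau\delta$. So one of their expectations is at least $\tau\delta/(32ek^2)$.

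In either case, since $\tau\ge T/(2k)$, some adversary forces expected regret at least

$$c'\Big(\frac{A^{1-k}T^2}{k^{12}\ln T}\Big)^{1/3}-TA^{-k}$$

for an absolute constant $c'\in(0,1]$. Choose $A^{2k+1}=(2/c')^3k^{12}\,T\ln T$, which ensures $A\ge4$. The bound becomes

$$TA^{-k}\ \ge\ \frac{c\,T^{(k+1)/(2k+1)}}{k^6\sqrt{\ln T}} .$$

If this exceeds 1, apply Lemma 5. If not, the zero cost sequence proves the claim. □

**Corollary 2.** *On $S_0$, expected regret $\sqrt T(\ln T)^{O(1)}$ requires $\Omega(\ln T/\ln\ln T)$ bases, and $O(\ln T/\ln\ln T)$ bases achieve it.*

*Proof.* If $T<4^{2k+1}$, then $k=\Omega(\ln T)$. Otherwise $k=O(\ln T)$, and Theorem 3 forces $T^{1/(4k+2)}\le(\ln T)^{O(1)}$, which gives the lower bound. For the upper bound, apply Theorem 1 with $k=\lceil\ln T/\ln\ln T\rceil$. □
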